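# Topological structure of approximating solution sets for equilibrium problems and for optimization problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine when the approximating solution sets of an equilibrium problem are connected. The bifunction is continuous, vanishes on the diagonal and is quasiconvex in its second variable; monotonicity is not assumed. We prove that if these sets are connected whenever the constraint set is a line segment, then on every compact convex set they are $R_\delta$-sets and the strict ones are contractible. For uniformly continuous bifunctions, the latter conclusion extends to bounded closed convex subsets of superreflexive spaces. The hypothesis is equivalent to an explicit inequality, whose strict form is necessary and sufficient for Hausdorff stability at positive tolerances on all compact convex sets. Applications are given to well-posedness in finite dimensions and to optimization problems with equilibrium constraints.

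*Keywords:* Equilibrium problems; Approximating solution sets; Contractibility; Gap functions; Well-posedness

## 1. Introduction

The well-posedness of a variational problem is usually read off from its approximate solutions. For the equilibrium problem [2,3] with bifunction $\varphi$ and constraint set $K$, these form the sets
$$\Omega_K(\epsilon)=\{u\in K:\varphi(u,v)+\epsilon\ge0,\ \forall v\in K\}.$$
Fang, Hu and Huang [1] characterized well-posedness by the *size* of such sets. One of their results depends on the *shape* as well. Theorem 3.4 of [1] infers well-posedness in the generalized sense, and hence solvability, from one approximating solution set being nonempty and bounded. We shall see that this inference fails for monotone bifunctions, and that it is valid for continuous data when approximating solution sets are connected. So we ask: for which bifunctions is $\Omega_K(\epsilon)$ connected, whatever the compact convex set $K$?

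Several sufficient conditions are known. Results on the connectedness and continuity of approximate solution sets, such as [4,5], use concavity assumptions in the first variable, which make $\Omega_K(\epsilon)$ convex. Degree theory gives connectedness for weakly univalent equations [6]. The closest work concerns the gap function, whose sublevel sets are the sets $\Omega_K(\epsilon)$. Descent directions for it, or for its regularizations, were found by Marcotte [7] for monotone variational inequalities, and by Mastroeni [8] and Bigi, Castellani and Pappalardo [9] under differential inequalities for $\varphi$. These conditions are compared in [10]. When all critical points are global minimizers, mountain pass arguments can give connected sublevel sets; see, e.g., [11]. We know of no earlier condition that is both necessary and sufficient.

In this paper we show that the question is decided on line segments. Let $\varphi$ be continuous, zero on the diagonal and quasiconvex in the second variable. Then connectedness on segments is equivalent to an inequality that we call the segment condition. It forces $\Omega_K(\epsilon)$ to be an $R_\delta$-set, and the strict approximating solution sets to be contractible, for every compact convex $K$ (Theorem 3.2). The strict segment condition characterizes the bifunctions whose gap functions on compact convex sets have no nonglobal local minima (Theorem 3.3). We then give a corrected form of the criterion of [1] (Theorem 3.4) and treat optimization problems with equilibrium constraints (Section 4).

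Under the segment condition the gap function may be constant on open sets, so descent arguments do not apply to it. We use instead a regularized form of the largest distance from a point to a family of star-shaped sets, and we average best responses. The averaging comes from fictitious play and best response dynamics [12,13]. Aiming by means of nearest points and inf-convolutions is in the spirit of [14,15].

## 2. Preliminaries and notations

Let $E$ be a real Banach space and $C$ a nonempty convex subset of $E$. All constraint sets $K\subset C$ are nonempty and convex, and $[u,v]$ denotes a closed segment.

**Definition 2.1.** A bifunction $\varphi:C\times C\to\mathbb R$ is said to be *admissible* iff it is continuous and, for every $u\in C$, $\varphi(u,u)=0$ and $\varphi(u,\cdot)$ is quasiconvex.

For an admissible $\varphi$, put
$$g_K(u)=\sup_{v\in K}\{-\varphi(u,v)\},\qquad m(u,v)=\max_{z\in[u,v]}\{-\varphi(u,z)\}.$$
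Both functions are nonnegative, and $g_K(u)=\sup_{v\in K}m(u,v)$ for $u\in K$. The function $m$ is continuous, and it is uniformly continuous if $\varphi$ is. We have $\Omega_K(\epsilon)=\{u\in K:g_K(u)\le\epsilon\}$. The *strict* approximating solution set is
$$\Omega_K^<(\epsilon)=\{u\in K:g_K(u)<\epsilon\}.$$
If $K$ is compact, then $\Omega_K(0)\ne\emptyset$ by Fan's inequality [3].

**Lemma 2.1.** *Let $\varphi$ be admissible.*

(i) *For $w\in K$ and $c>0$, the set $\{v\in K:m(w,v)\ge c\}$ is convex and closed in $K$, and does not contain $w$.*

(ii) *For $p\in I=[u,v]$, we have $g_I(p)=\max\{m(p,u),m(p,v)\}$, and at most one of these two numbers is positive.*

**Proof.** The set $Q=\{z\in K:\varphi(w,z)\le-c\}$ is convex. The set in (i) is $K\cap\{w+t(z-w):z\in Q,\ t\ge1\}$, which is therefore convex. The rest of (i) is clear. If both numbers in (ii) were positive, then $\varphi(p,\cdot)$ would be negative on both sides of $p$, and quasiconvexity would give $\varphi(p,p)<0$. □

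Next we recall the parametric setting of [1]. Let $X$ be a nonempty subset of a normed space and $h:X\times K\times K\to\mathbb R$. Let $T(x)$ be the solution set of the equilibrium problem for $h(x,\cdot,\cdot)$ on $K$, and let $\mathcal{EP}$ be the family of these problems. We write $g(x,u)$ and $m(x,u,v)$ for the corresponding functions $g_K$ and $m$, and
$$\Omega_x(\delta,\epsilon)=\{u\in K:g(x',u)\le\epsilon\text{ for some }x'\in X\text{ with }\|x'-x\|\le\delta\}.$$

**Definition 2.2** ([1])**.** A sequence $\{u_n\}\subset K$ is *approximating* at $x$ iff $g(x_n,u_n)\to0$ for some sequence $x_n\to x$ in $X$. The family $\mathcal{EP}$ is *well-posed in the generalized sense* iff, for every $x$, $T(x)\neq\emptyset$ and each approximating sequence at $x$ has a subsequence converging to a point of $T(x)$. It is *well-posed* iff, for every $x$, $T(x)$ is a singleton to which all these sequences converge.

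**Definition 2.3.** A compact metric space is an *$R_\delta$-set* iff it is homeomorphic to the intersection of a decreasing sequence of nonempty compact absolute retracts.

Such a set is nonempty, connected and acyclic in Čech cohomology. We also need the following known results.

**Lemma 2.2** (See [16,17])**.** *Let $D$ be a nonempty convex subset of a normed space.*

(i) *A continuous map from a closed subset of a metric space into $D$ extends to a continuous map of the whole space into $D$.*

(ii) *A nonempty relatively open set $O\subset D$ is contractible if every continuous map $S^n\to O$, $n\ge0$, is homotopic to a constant.*

(iii) *A nonempty compact subset of $D$ that is contractible in each of its neighborhoods in $D$ is an $R_\delta$-set.*

**Lemma 2.3** (See [18,19])**.** *A superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth. For such a norm, $q=\frac12\|\cdot\|^2$ has a derivative $J$ with $\|Jz\|=\|z\|$, and the following hold.*

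(i) *There is a function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$ such that*
$$q(z+td)\le q(z)+t\langle Jz,d\rangle+|t|\,\omega(|t|)\quad\text{for }\|z\|,\|d\|,|t|\le1.$$

(ii) *For every $\zeta>0$ there is $\Delta(\zeta)>0$ such that*
$$q\big(\tfrac{v+v'}2\big)\le\tfrac12q(v)+\tfrac12q(v')-\Delta(\zeta)\quad\text{for }\|v\|,\|v'\|\le1,\ \|v-v'\|\ge\zeta.$$

## 3. Approximating solution sets for equilibrium problems

In this section we characterize the connectedness and the stability of approximating solution sets. We begin with the condition that governs both.

**Definition 3.1.** An admissible bifunction satisfies the *segment condition* iff
$$m(w,v)\le m(u,v),\qquad\forall u,v\in C,\ \forall w\in[u,v].$$
It satisfies the *strict segment condition* iff, in addition, the inequality is strict whenever $w\ne u$ and $m(w,v)>0$.

**Remark 3.1.** The sufficient conditions of concavity and differential type mentioned in Section 1 are special cases. Let $w\in[u,v]$ and $z\in[w,v]$ with $z\neq w$.

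(i) If $\varphi(\cdot,z)$ is quasiconcave for all $z$, then $\varphi(w,z)\ge\min\{\varphi(u,z),0\}\ge-m(u,v)$. So the segment condition holds.

(ii) Suppose that $\varphi(u,v)$ does not decrease when both arguments are translated by a positive multiple of $v-u$. This is the integrated form of the $\nabla$-monotonicity of [8,10]. Then $\varphi(w,z)\ge\varphi(u,z-w+u)\ge-m(u,v)$, so the segment condition holds. An example is
$$\varphi(u,v)=\langle F(u),v-u\rangle+f(v)-f(u)+k(v-u),$$
with $F$ continuous and monotone, $f$ and $k$ continuous and convex, and $k(0)=0$.

(iii) The condition $\varphi(u,v)+\langle\nabla_1\varphi(u,v),v-u\rangle\ge0$ of [9] makes $\varphi(u+t(z-u),z)/(1-t)$ nondecreasing in $t\in[0,1)$. So it implies the strict segment condition.

The following theorem deforms the constraint set into an approximating solution set, continuously in the parameter.

**Theorem 3.1.** *Let $K$ be a nonempty, bounded, closed and convex subset of $E$ and $h:X\times K\times K\to\mathbb R$. Assume that*

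(i) *$K$ is compact or $E$ is superreflexive.*

(ii) *$h$ is uniformly continuous.*

(iii) *for every $x\in X$, $h(x,\cdot,\cdot)$ is admissible and satisfies the segment condition.*

*Then for $0\le a<b$ there is a continuous map $H:X\times K\times[0,1]\to K$ such that, for all $x,u,t$,*
$$H(x,u,0)=u,\qquad g(x,H(x,u,1))<b,\tag{1}$$
$$g(x,u)\le a\ \Longrightarrow\ g(x,H(x,u,t))<b.\tag{2}$$

**Proof.** If $K$ is compact, choose functionals $e_j^*$ of norm at most one that separate its points. Then $u\mapsto(2^{-j}e_j^*(u))_j$ is an affine homeomorphism of $K$ onto a compact convex subset of $\ell^2$, and it preserves (ii) and (iii). So we may suppose that $E$ is superreflexive, that its norm is as in Lemma 2.3, that $0\in K$ and that $\operatorname{diam}K\le1$.

Fix $a<c<c'<b$. By uniform continuity there is $\eta\in(0,1)$ such that
$$m(\xi,w,v')<c,\quad\|x-\xi\|,\|u-w\|,\|v-v'\|\le\eta\ \Longrightarrow\ m(x,u,v)\le c'.\tag{3}$$
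Take an integer $L\ge2/\eta$, and put $\gamma=\eta^2/(8L^3)$ and $r=\gamma/6$. Choose $s\in(0,1]$ with $\omega(s)\le\gamma/6$, and put $\sigma=s\gamma/18$. Thus $r\le\eta$ and $\sigma\le\eta^2/8$. Finally, let $\theta(t)=\sigma e^{Nt}$, where $N$ is so large that $\theta(r/2)\ge L^2$.

*Step 1: separating functions.* By Lemma 2.1, the set
$$P(\xi,w)=\{v\in K:m(\xi,w,v)\ge c\}$$
is closed and convex, possibly empty, and omits $w$. Let $\mathcal I$ be the set of triples $(\xi,w,\ell)$, where $\xi\in X$, $w\in K$, and $\ell$ is a continuous affine function on $E$ with
$$\inf_K\ell=-1,\qquad\ell\ge0\ \text{ on }P(\xi,w).$$
For $v,z\in K$ and $\lambda\ge0$, write $v_{\lambda,z}=(v+\lambda z)/(1+\lambda)$. Note that $\|v_{\lambda,z}-v\|\le\lambda$. We use two facts.

(A) If $v_{\lambda,z}\notin P(\xi,w)$, then there is $\ell$ with $(\xi,w,\ell)\in\mathcal I$ and $\ell(v)<\lambda$.

(B) If $(\xi,w,\ell)\in\mathcal I$ and $\lambda>\max\{\ell(v),0\}$, then $v_{\lambda,z}\notin P(\xi,w)$ for some $z\in K$.

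For (A), separation gives $\ell$ with $\ell\ge0$ on $P(\xi,w)$ and $\ell(v_{\lambda,z})<0$; if $P(\xi,w)$ is empty, take $\ell=-1$. Multiply $\ell$ by a positive number so that $\inf_K\ell=-1$. Then $\ell(v)<-\lambda\ell(z)\le\lambda$. For (B), we have $-\ell(v)/\lambda>-1$. So there is $z\in K$ with $\ell(z)<-\ell(v)/\lambda$, that is, $\ell(v_{\lambda,z})<0$.

*Step 2: a merit function.* For $i=(\xi,w,\ell)\in\mathcal I$ and $\alpha\in[1,L^2]$, define
$$\rho_i(\alpha,x,u,v)=\alpha q(u-w)+\frac{L^2}{\eta}\|x-\xi\|+\theta\big(\ell(v)-rq(v)\big),$$
$$\rho=\inf_{i\in\mathcal I}\rho_i,\qquad G(\alpha,x,u)=\sup_{v\in K}\rho(\alpha,x,u,v).$$
By (A) with $\lambda=0$, we have $\rho(\alpha,x,u,v)\le\alpha q(u-w)+\sigma$ whenever $v\notin P(x,w)$. Taking $w=v$, and then $w=u$, we get
$$G(\alpha,x,u)\le\frac\alpha2+\sigma\ \text{ always},\qquad G(\alpha,x,u)\le\sigma\ \text{ if }g(x,u)\le a.\tag{4}$$

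Call $i$ *good* at $(\alpha,x,u,v)$ if $\rho_i<\rho+\sigma$ there. For a good $i$, (4) gives $\rho_i<L^2$. Hence $\|x-\xi\|<\eta$ and $\ell(v)-rq(v)<r/2$, and so $\ell(v)<r$. We claim that
$$G(\alpha,x,u)+\sigma\le\alpha\eta^2/2\ \Longrightarrow\ g(x,u)<b.\tag{5}$$
Indeed, let $v\in K$ and let $i$ be good at $(\alpha,x,u,v)$. The left side of (5) gives $\|u-w\|<\eta$. By (B) with $\lambda=r$, there is $v'\in K$ with $\|v-v'\|\le\eta$ and $m(\xi,w,v')<c$. So $m(x,u,v)\le c'$ by (3). Thus $g(x,u)\le c'$, which proves (5).

*Step 3: a uniformly continuous best response.* For $v\in K$ we have $\ell(v)-rq(v)\ge-2$. Put $\mu=r\theta'(-2)>0$. Since $\ell$ is affine and $\theta'$ is increasing, Lemma 2.3(ii) gives
$$\rho_i\big(\tfrac{v+v'}2\big)\ge\min\{\rho_i(v),\rho_i(v')\}+\mu\Delta(\zeta)\quad\text{if }\|v-v'\|\ge\zeta,$$
where the variables $\alpha,x,u$ are omitted. The same inequality follows for $\rho$. Consequently,
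$$\operatorname{diam}\{v\in K:\rho(\alpha,x,u,v)>G(\alpha,x,u)-\mu\Delta(\zeta)\}\le\zeta.\tag{6}$$
So every maximizing sequence of $\rho(\alpha,x,u,\cdot)$ is a Cauchy sequence. This function is upper semicontinuous, being an infimum of continuous functions. Therefore it has a unique maximizer $y(\alpha,x,u)\in K$. Moreover, $\rho$ is Lipschitz in $(\alpha,x,u)$, uniformly in $v$. Together with (6), this shows that $y$ is uniformly continuous.

*Step 4: use of the segment condition.* We show that if $i=(\xi,w,\ell)$ is good at $(\alpha,x,u,v)$, then
$$\langle J(u-w),v-w\rangle\le\gamma/2.\tag{7}$$
Put $\beta=\theta(\ell(v)-rq(v))$ and $\lambda_0=\max\{\ell(v),0\}<r$. Since $\theta(0)=\sigma$, we have $\theta(\lambda_0-rq(v))\le\beta+\sigma$. Choose $\lambda\in(\lambda_0,r)$ with
$$\theta(\lambda-rq(v))\le\beta+2\sigma.$$
By (B), some point $v'=v_{\lambda,z}$ lies outside $P(\xi,w)$. Let $w'=w+s(v'-w)$. The segment condition gives $v'\notin P(\xi,w')$. By (A), there is $i'=(\xi,w',\ell')\in\mathcal I$ with $\ell'(v)<\lambda$.

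From $\rho_i-\sigma<\rho\le\rho_{i'}$ and $\alpha\ge1$ we obtain
$$q(u-w)-3\sigma\le q(u-w').$$
On the other hand, Lemma 2.3(i) gives
$$q(u-w')\le q(u-w)-s\langle J(u-w),v'-w\rangle+s\omega(s).$$
Hence $\langle J(u-w),v'-w\rangle\le\omega(s)+3\sigma/s\le\gamma/3$. Since $\|v-v'\|\le r=\gamma/6$, (7) follows.

*Step 5: averaging.* Let $t\in[0,1]$ and suppose that $\alpha'=(1+t)^2\alpha\le L^2$. Put
$$y=y(\alpha,x,u),\qquad u'=\frac{u+ty}{1+t},\qquad y'=y(\alpha',x,u').$$
By Step 3 there is an integer $n$, independent of $(\alpha,x,u)$, such that $\|y-y'\|+\omega(t)\le\gamma/2$ whenever $t\le1/n$.

For such $t$, let $i=(\xi,w,\ell)$ be good at $(\alpha,x,u,y')$. By Lemma 2.3(i) and (7),
$$\begin{aligned}\alpha'q(u'-w)&=\alpha q\big(u-w+t(y-w)\big)\\&\le\alpha q(u-w)+\alpha t\big[\langle J(u-w),y'-w\rangle+\|y-y'\|+\omega(t)\big]\\&\le\alpha q(u-w)+L^2\gamma t.\end{aligned}$$
Add the other two terms of $\rho_i$ and take the infimum over the good $i$. This yields
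$$G(\alpha',x,u')=\rho(\alpha',x,u',y')\le\rho(\alpha,x,u,y')+L^2\gamma t\le G(\alpha,x,u)+L^2\gamma t.\tag{8}$$

Now put $\alpha_\tau=(\tau/n)^2$ for $\tau\in[n,Ln]$. Starting from $u_n=u$, define successively, for $k=n,\dots,Ln-1$,
$$u_\tau=\frac{k\,u_k+(\tau-k)\,y(\alpha_k,x,u_k)}{\tau},\qquad\tau\in[k,k+1].$$
The point $u_\tau\in K$ depends continuously on $(x,u,\tau)$. On each interval, (8) applies with $t=(\tau-k)/k\le1/n$. There are fewer than $Ln$ intervals, so
$$G(\alpha_\tau,x,u_\tau)\le G(1,x,u)+L^3\gamma=G(1,x,u)+\eta^2/8.$$

If $g(x,u)\le a$, then (4) gives $G(\alpha_\tau,x,u_\tau)+\sigma\le3\eta^2/8$ for all $\tau$. For arbitrary $u$, it gives
$$G(L^2,x,u_{Ln})+\sigma\le\tfrac12+\tfrac38\eta^2\le L^2\eta^2/2.$$
By (5), the map $H(x,u,t)=u_{n+t(L-1)n}$ satisfies (1) and (2). □

We can now answer the question of Section 1.

**Theorem 3.2.** *Let $\varphi:C\times C\to\mathbb R$ be admissible. Then the following statements are equivalent.*

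(a) *$\Omega_I(\epsilon)$ is connected for every segment $I\subset C$ and every $\epsilon>0$.*

(b) *$\varphi$ satisfies the segment condition.*

(c) *$\Omega_K^<(\epsilon)$ is nonempty and contractible for every compact convex $K\subset C$ and every $\epsilon>0$.*

(d) *$\Omega_K(\epsilon)$ is an $R_\delta$-set for every compact convex $K\subset C$ and every $\epsilon\ge0$.*

*If these statements hold and $E$ is superreflexive, then the conclusion of* (c) *also holds for every bounded closed convex $K\subset C$ such that $\varphi$ is uniformly continuous on $K\times K$.*

**Proof.** (a)⇒(b). Suppose that $w\in I=[u,v]$ and $m(u,v)<\epsilon<m(w,v)$. Since $m(v,v)=0$, there is a point $z$ of $[w,v]$ nearest to $w$ with $m(z,v)=0$. For $p\in[w,z)$ we have $m(p,v)>0$, and so $m(p,u)=0$ by Lemma 2.1(ii). By continuity, $m(z,u)=0$. Thus
$$g_I(z)=0,\qquad g_I(u)=m(u,v)<\epsilon,\qquad g_I(w)>\epsilon.$$
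As $w$ lies between $u$ and $z$, the set $\Omega_I(\epsilon)$ is disconnected.

(b)⇒(c), and the last assertion. We use Theorem 3.1 with $X$ a singleton, which we drop from the notation. The set $O=\Omega_K^<(\epsilon)$ is open in $K$, and it is nonempty by (1). Let $Z\subset O$ be nonempty and compact. Take $H$ for $a=\max_Zg_K$ and $b=\epsilon$, and fix $u_0\in K$. The homotopy $H(u,t)$, followed by
$$(u,t)\mapsto H\big((1-t)u+tu_0,\,1\big),$$
contracts $Z$ to a point. It stays in $O$ by (2) and (1). Hence $O$ is contractible by Lemma 2.2(ii).

(c)⇒(d). The set $\Omega_K(\epsilon)$ is nonempty and compact. By compactness of $K$, each of its neighborhoods in $K$ contains $\Omega_K^<(b)$ for some $b>\epsilon$. This set is contractible and contains $\Omega_K(\epsilon)$, so Lemma 2.2(iii) applies.

(d)⇒(a). Every $R_\delta$-set is connected. □

In (d), "$R_\delta$-set" cannot be replaced by "contractible", even under the strict segment condition.

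**Example 3.1.** Let $C=K=[0,1]\times[-1,1]$, and let $\Sigma$ be the closure of the graph of $\sin(1/t)$, $0<t\le1$. Put
$$A_\pm(u)=e^{\pm u_2}\operatorname{dist}\big(u,\ \Sigma\mp\mathbb R_+(0,1)\big),$$
$$\varphi(u,v)=\big(A_+(u)^2-A_-(u)^2\big)(v_2-u_2)+3\big(A_+(u)+A_-(u)\big)|v_1-u_1|.$$
On $K$ we have $A_+A_-=0$, and both functions vanish exactly on $\Sigma$. Testing with $v=(u_1,\pm1)$ shows that $\Omega_K(0)=\Sigma$, which is not path connected.

The bifunction is admissible, and $m=\max\{-\varphi,0\}$. Let $u=v+td$ with $t>0$ and $m(u,v)>0$, and suppose that $A_+(u)>0$; the other case is symmetric. Then $m(u,v)=tA_+\psi$, where $\psi=A_+d_2-3|d_1|>0$. In particular, $d_2>0$. The distance defining $A_+$ is 1-Lipschitz and nondecreasing in $u_2$, so
$$\frac{d}{dt}A_+\ge A_+d_2-e^{u_2}|d_1|\ge\psi\quad\text{a.e.}$$
Hence $A_+$, $\psi$ and $m$ increase from this value of $t$ on. This is the strict segment condition.

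Monotonicity, that is, $\varphi(u,v)+\varphi(v,u)\le0$, cannot take the place of the segment condition.

**Example 3.2.** Let $K$ be the closed unit ball of a Hilbert space. Let $D\subset K$ be *any* closed set containing the ball $\{\|u\|\le t_0\}$ for some $t_0\in(0,1)$. Put $f(u)=(2t_0^3+\|u\|^2)^{1/2}$ and
$$\varphi(u,v)=\max\{\langle\nabla f(u),v-u\rangle,\ -1-\operatorname{dist}(u,D)\}.$$
The function $f$ is strictly convex and its oscillation on $K$ is less than $1$. So $\varphi(u,v)<f(v)-f(u)$ for $u\ne v$, and $\varphi$ is strictly monotone. It is also Lipschitz, admissible and convex in $v$. We have
$$g_K(u)=\min\Big\{\frac{\|u\|+\|u\|^2}{f(u)},\ 1+\operatorname{dist}(u,D)\Big\},$$
and the first term exceeds $1$ for $\|u\|>t_0$. Hence $\Omega_K(1)=D$.

**Remark 3.2.** Some restriction on $K$ is needed in the last assertion of Theorem 3.2. Wald's game $\varphi(u,v)=\sum_{i,j}\operatorname{sign}(i-j)u_iv_j$ on the probability simplex of $\ell^1$ is Lipschitz and affine in each variable, but $g_K\equiv1$. We do not know whether superreflexivity can be weakened to reflexivity.

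The following theorem shows that stability is also decided on segments.

**Theorem 3.3.** *Let $\varphi:C\times C\to\mathbb R$ be admissible. Then the following statements are equivalent.*

(a) *For every segment $I\subset C$, the map $\epsilon\mapsto\Omega_I(\epsilon)$ is continuous on $(0,\infty)$ in the Hausdorff metric.*

(b) *$\varphi$ satisfies the strict segment condition.*

(c) *For every compact convex $K\subset C$, every local minimizer of $g_K$ on $K$ belongs to $\Omega_K(0)$.*

(d) *For every compact convex $K\subset C$, if $\epsilon_n\to\epsilon>0$ and arbitrary bifunctions $\varphi_n$ converge to $\varphi$ uniformly on $K\times K$, then the sets $\{u\in K:\varphi_n(u,v)+\epsilon_n\ge0,\ \forall v\in K\}$ converge to $\Omega_K(\epsilon)$ in the Hausdorff metric.*

**Proof.** (a)⇒(b). If (b) fails, there are $u,v$ and $w\in[u,v]$, $w\ne u$, such that $m(w,v)>0$ and $m(u,v)\le m(w,v)$. If $m(\cdot,v)$ vanishes somewhere on $[u,w]$, replace $u$ by the point of $[u,w]$ nearest to $w$ at which $m(\cdot,v)=m(w,v)/2$. So we may suppose that $m(\cdot,v)>0$ on $[u,w]$.

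With $I=[u,v]$, Lemma 2.1(ii) gives $g_I=m(\cdot,v)$ on $[u,w]$. The minimum $\epsilon>0$ of $g_I$ over $[u,w]$ is attained at some $p\ne w$. Then
$$p\in\Omega_I(\epsilon),\qquad\operatorname{dist}(p,\Omega_I(\epsilon'))\ge\|p-w\|>0,\quad\forall\epsilon'\in[0,\epsilon),\tag{9}$$
which contradicts (a).

(b)⇒(c). Let $g_K(u)>0$ and $t\in(0,1)$. The map $w\mapsto\operatorname{argmin}_K\varphi(w,\cdot)$ has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [20], there are $w,y\in K$ with
$$w=(1-t)u+ty,\qquad y\in\operatorname{argmin}_K\varphi(w,\cdot).$$
Then $g_K(w)=m(w,y)$. If this number is positive, then $y\ne w$ and so $w\ne u$. In that case (b) gives $g_K(w)<m(u,y)\le g_K(u)$. Thus $g_K(w)<g_K(u)$ in either case. Since $\|w-u\|\le t\operatorname{diam}K$ and $t$ is arbitrary, $u$ is not a local minimizer.

(c)⇒(d). By (c), $\Omega_K(\epsilon)$ is the closure of $\Omega_K^<(\epsilon)$. By compactness, both $\Omega_K(\epsilon-\delta)$ and $\Omega_K(\epsilon+\delta)$ therefore converge to $\Omega_K(\epsilon)$ as $\delta\downarrow0$. The $n$th set in (d) lies between these two sets for $\delta=|\epsilon_n-\epsilon|+\sup|\varphi_n-\varphi|$.

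(d)⇒(a). Take $\varphi_n=\varphi$. □

**Remark 3.3.** By Theorems 3.2 and 3.3, stability on segments already implies contractibility of $\Omega_K^<(\epsilon)$ on all compact convex sets. No differentiability is needed, in contrast with the sufficient conditions of [8,9].

We return to the criterion of [1].

**Example 3.3.** Let $E=K=\mathbb R$, let $X$ be a singleton, and put
$$h(x,u,v)=\max\{e^u(v-u),\ -e^u-u^2\}.$$
This function is continuous, zero on the diagonal and convex in $v$. It is monotone because $h(x,u,v)\le e^v-e^u$. Since $g(x,u)=e^u+u^2$, the set $\Omega_x(1,1)$ is nonempty and bounded, but $T(x)=\emptyset$. So Theorem 3.4 of [1] is false as stated. Its proof takes for granted that an approximating sequence exists.

With the segment condition in place of monotonicity, the criterion holds and is also necessary.

**Theorem 3.4.** *Let $E$ be finite dimensional, $K$ be a nonempty, closed and convex subset of $E$, $X$ be convex and $h:X\times K\times K\to\mathbb R$. Assume that*

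(i) *$h$ is continuous.*

(ii) *for every $x\in X$, $h(x,\cdot,\cdot)$ is admissible and satisfies the segment condition.*

*Then the following statements are equivalent.*

(a) *$\mathcal{EP}$ is well-posed in the generalized sense.*

(b) *For every $x\in X$, $T(x)$ is nonempty and bounded.*

(c) *For every $x\in X$, there is $\epsilon>0$ such that $\Omega_x(\epsilon,\epsilon)$ is nonempty and bounded.*

**Proof.** Let $Y\subset X$ be a segment, $\epsilon\ge0$, and $W=\bigcup_{x'\in Y}\Omega_{x'}(0,\epsilon)$. Suppose that $W$ meets an open ball $U$ and misses its boundary $\partial U$. We claim that $W\subset U$ and that $T(x')\ne\emptyset$ for all $x'\in Y$.

For large $R$, put $K_R=\{u\in K:\|u\|\le R\}$ and
$$Z_R=\{(x',u)\in Y\times K_R:h(x',u,v)+\epsilon\ge0,\ \forall v\in K_R\}.$$
This set is compact. By Theorem 3.2, its fibers over $Y$ are nonempty and connected. Hence $Z_R$ is connected, and so is its projection $W_R\subset K_R$.

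If $W_R$ met $\partial U$ for arbitrarily large $R$, passing to the limit would give a point of $W\cap\partial U$. Since $W\cap K_R\subset W_R$, it follows that $W_R\subset U$ for all large $R$. Thus $W\subset U$. For $x'\in Y$, the solutions of the problem for $h(x',\cdot,\cdot)$ on $K_R$ lie in $U$. Their cluster points as $R\to\infty$ belong to $T(x')$. This proves the claim.

(a)⇒(b). Every sequence in $T(x)$ is approximating at $x$, and so has a convergent subsequence.

(b)⇒(c). Choose an open ball $U\supset T(x)$. By (i) and the compactness of $\partial U$, the set $\Omega_x(\epsilon,\epsilon)$ misses $\partial U$ for some $\epsilon>0$. Apply the claim to $Y=[x,x']$ for each $x'\in X$ with $\|x'-x\|\le\epsilon$. This gives $\emptyset\ne\Omega_x(\epsilon,\epsilon)\subset U$.

(c)⇒(a). Choose an open ball $U\supset\Omega_x(\epsilon,\epsilon)$, and $x'\in X$ with $\|x'-x\|\le\epsilon$ and $\Omega_{x'}(0,\epsilon)\ne\emptyset$. The claim for $Y=[x,x']$ gives $T(x)\neq\emptyset$. An approximating sequence at $x$ eventually lies in $U$, and its cluster points belong to $T(x)$ by (i). □

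**Remark 3.4.** In particular, under the hypotheses of Theorem 3.4, $\mathcal{EP}$ is well-posed if and only if every $T(x)$ is a singleton. This is a counterpart of Theorem 3.3 of [1] without monotonicity.

## 4. Approximating solution sets for optimization problems with equilibrium constraints

With the notations of Section 2, the optimization problem with an equilibrium constraint (OPEC) is to minimize $f(x,u)$ subject to $x\in X$ and $u\in T(x)$. Its approximating solution sets in [1] are sublevel sets of $f$ in the relaxed feasible sets
$$\mathcal F(\epsilon)=\{(x,u)\in X\times K:g(x,u)\le\epsilon\}.$$
We write $\mathcal F^<(\epsilon)$ for the set defined by the strict inequality. The following theorem shows that the constraint creates no topology beyond that of the parameter set.

**Theorem 4.1.** *Let the hypotheses of Theorem 3.1 hold and let $\epsilon>0$.*

(a) *Let $X_0\subset X$ be closed, possibly empty, and let $s_0:X_0\to K$ be continuous with $\sup_{x\in X_0}g(x,s_0(x))<\epsilon$. Then $s_0$ extends to a continuous map $s:X\to K$ with $g(x,s(x))<\epsilon$ for all $x\in X$.*

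(b) *The projection $\mathcal F^<(\epsilon)\to X$ is a weak homotopy equivalence.*

(c) *If $X$ is convex, then $\mathcal F^<(\epsilon)$ is contractible. If, in addition, $X$ and $K$ are compact, then $\mathcal F(\epsilon)$ and the feasible set $\mathcal F(0)$ of OPEC are $R_\delta$-sets.*

**Proof.** (a) Choose $a\in(0,\epsilon)$ larger than the supremum, and take $H$ for $a$ and $b=\epsilon$. By Lemma 2.2(i), $s_0$ has a continuous extension $\tilde s:X\to K$. The set $X_1=\{x:g(x,\tilde s(x))\ge a\}$ is closed and disjoint from $X_0$. Let $\tau:X\to[0,1]$ be continuous, with $\tau=0$ on $X_0$ and $\tau=1$ on $X_1$. By (1) and (2), the map $s(x)=H(x,\tilde s(x),\tau(x))$ has the required properties.

(b) By (a), the projection has a continuous section through any given point of $\mathcal F^<(\epsilon)$. So it is surjective on path components and on all homotopy groups.

Let $Z\subset\mathcal F^<(\epsilon)$ be nonempty and compact, and take $H$ for $a=\max_Zg$ and $b=\epsilon$. Fix $u_0\in K$ and put $s(x)=H(x,u_0,1)$. Apply the two homotopies from the proof of Theorem 3.2 with $x$ held fixed. They deform the inclusion of $Z$, within $\mathcal F^<(\epsilon)$, to the map $(x,u)\mapsto(x,s(x))$. Hence a map $S^n\to\mathcal F^<(\epsilon)$, $n\ge0$, is homotopic to a constant whenever its projection is. This gives injectivity.

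(c) The set $\mathcal F^<(\epsilon)$ is open in the convex set $X\times K$, so it is contractible by (b) and Lemma 2.2(ii). In the compact case, let $\epsilon'\ge0$. Then $\mathcal F(\epsilon')$ is nonempty and compact, and each of its neighborhoods in $X\times K$ contains $\mathcal F^<(b)$ for some $b>\epsilon'$. Apply Lemma 2.2(iii). □

**Remark 4.1.** Theorems 4.5 and 4.6 of [1] obtain a convex feasible set by assuming that $h(\cdot,u,\cdot)$ is jointly convex. Under their hypotheses, however, $T(x)$ does not depend on $x$. Indeed, let $\bar x$ be the midpoint of $x,x'\in X$. Since $h(x',u,u)=0$, joint convexity gives
$$h\big(\bar x,u,\tfrac{u+v}2\big)\le\tfrac12h(x,u,v),\qquad\forall u,v\in K.$$
So $T(\bar x)\subset T(x)$. Conversely, let $u\in T(x)$, $v\in K$ and $v_t=u+t(v-u)$ for $0<t<1$. Monotonicity and the displayed inequality give
$$h(\bar x,v_t,v_{t/2})\le\tfrac12h(x,v_t,u)\le0.$$
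As $v_t$ lies between $v_{t/2}$ and $v$, convexity yields $h(\bar x,v_t,v)\ge0$. Letting $t\downarrow0$ and using the hemicontinuity assumed in [1], we get $u\in T(\bar x)$. Hence $T(x)=T(\bar x)=T(x')$. Theorem 4.1 provides a topological substitute for convexity when the constraint does depend on $x$.

Finally, we characterize the constraints for which the optimal value depends continuously on the tolerance.

**Theorem 4.2.** *Let $h:X\times C\times C\to\mathbb R$ be continuous, with $h(x,\cdot,\cdot)$ admissible for every $x\in X$. Then every $h(x,\cdot,\cdot)$ satisfies the strict segment condition if and only if the function*
$$V(\epsilon)=\min\{f(x,u):(x,u)\in Y\times K,\ h(x,u,v)+\epsilon\ge0,\ \forall v\in K\}$$
*is continuous on $[0,\infty)$ for every nonempty compact $Y\subset X$, every compact convex $K\subset C$ and every continuous $f:Y\times K\to\mathbb R$.*

**Proof.** The function $V$ is nonincreasing, and it is right continuous by compactness. Suppose that the strict segment condition holds, and let $(x,u)$ attain $V(\epsilon)$, where $\epsilon>0$. By Theorem 3.3, there are $\epsilon_n\uparrow\epsilon$ with $\epsilon_n<\epsilon$ and $u_n\to u$ in $K$ with $g(x,u_n)\le\epsilon_n$. Then $V(\epsilon_n)\le f(x,u_n)\to V(\epsilon)$, so $V$ is left continuous.

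Conversely, suppose that the condition fails at $x$. Take $I$, $p$, $w$ and $\epsilon$ as in (9), and let $Y=\{x\}$, $K=I$ and $f(x,u)=\|u-p\|$. Then $V(\epsilon)=0$, while $V(\epsilon')\ge\|p-w\|>0$ for all $\epsilon'<\epsilon$. □
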